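# When Balls Beat Squares: Optimal Piecewise-Linear Approximation of Sums of Bilinear Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer linear programming (MILP) models usually linearize a sum of $T$ bilinear terms one term at a time. With the "Square" approximation of Ploussard, Usis, Iwakin and Pavičević, each linear piece is then a product of $T$ squares. We ask how much this loses against the best joint approximation, and which shape replaces the square in higher dimension. Our results cover all nondegenerate indefinite quadratic forms in $d$ variables. First, $N$ convex pieces on a domain of normalized volume $V$ force a maximum error of at least $\frac{d}{4\pi e}(V/N)^{2/d}$, and for large $N$ this is attained up to a factor $1+O(\log d/d)$. Second, the optimal average error is of order $(V/N)^{2/d}$, with constants independent of the dimension. Third, we prove a sharp isodiametric inequality for indefinite forms: the largest centrally symmetric piece is a product of two Euclidean balls. Finally, we determine the number of binary variables needed by an accurate MILP formulation up to an additive $O(\log d)$. As $T$ grows, term-by-term approximation loses the factor $\pi e/2\approx4.27$ in maximum error and a factor of order $\sqrt T$ in average error.

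## 1 Introduction

Bilinear terms seldom occur alone. The revenue of a hydropower plant, for example, contains one product of release and head per period. Ploussard et al. [1] study such sequentially coupled bilinear programs (SCBP) and replace each product by a continuous piecewise linear (CPWL) function $g_n$. On the unit square, $g_n$ has $2n(n+1)$ pieces, which are squares away from the boundary. Its maximum error is $1/(16n^2)$ and its average error is $1/(48n^2)$.

A single product has received much attention. Optimal triangulations were studied by Pottmann et al. [2], Atariah et al. [3] and Burlacu et al. [4], and separable reformulations by Bärmann et al. [5]. For *definite* forms in any dimension, optimal approximation reduces to sphere covering and quantization [6–8]. That reduction fails for indefinite forms, because a piece can be arbitrarily long in directions where the form vanishes. We know of no sharp constant for indefinite forms in high dimension.

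The closest geometric result is Kuperberg's bottleneck theorem [9], in which flat orthogonal spheres *minimize* the volume of a join in a space with an indefinite form. Our problem is a maximization over convex bodies. Related to our average-error bound, Glazer and Mikulincer [10] prove dimension-free variance bounds for polynomials on $L^p$ balls and under measures with coordinate symmetries.

This leaves a question about the scheme in [1]. Even if each term is approximated well, is their sum approximated well for the number of pieces spent? Our contributions are the following.

- First, we determine the optimal maximum error with $N$ convex pieces, with a constant that is sharp as the dimension grows (Theorems 1 and 3). The main tool is a volume inequality for convex majorants of an indefinite form (Theorem 2).
- Second, we determine the optimal average error up to an absolute constant (Theorems 1 and 3).
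- Third, we identify the largest centrally symmetric piece exactly, in every signature (Theorem 4).
- Finally, we bound the number of binary variables of every MILP formulation and compute the loss of term-by-term approximation (Theorems 5 and 6).

Several ideas come from elsewhere. Convex majorants of an indefinite form go back to Fitzpatrick [11], and their duality with conditional expectations is due to Kramkov and Sîrbu [12]. The separation step in Lemma 4 follows the theory of quadratic-free sets [13]. Lemma 2 was suggested by the linear tilts of Eldan's stochastic localization [14] and by Fathi's entropic form of the Santaló inequality [15].

Section 2 constructs the approximations and Section 3 proves the lower bounds. Section 4 treats the largest symmetric piece, Section 5 gives the consequences for MILP, and Section 6 concludes.

## 2 CPWL approximation of a sum of bilinear terms

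### 2.1 Expression of the CPWL function

Let $p,q\ge1$ and $d=p+q$, and let
$$Q(z)=|u|^2-|v|^2,\qquad z=(u,v)\in\mathbb R^p\times\mathbb R^q .$$
We write $\langle\cdot,\cdot\rangle$ for the bilinear form of $Q$ and $J$ for its matrix. A dot denotes the Euclidean product. A *frame* is any linear coordinate system $(u,v)$ in which $Q$ has this expression. Changes of frame preserve volume.

The domain $\Omega$ is a convex polytope of volume $V>0$. The sum $f_T=\sum_{t=1}^Tx_ty_t$ on $[0,1]^{2T}$ is the case $p=q=T$ and $V=2^{-T}$, with $u=(x+y)/2$ and $v=(x-y)/2$.

**Definition 1.** An *$N$-piece approximation* consists of at most $N$ convex bodies with disjoint interiors and union $\Omega$, and an affine function on each. Continuity is not required. The infima of the maximum and average absolute errors with respect to $Q$ are denoted $\varepsilon_\infty(N)$ and $\varepsilon_1(N)$.

**Definition 2.** For discrete periodic sets $A\subset\mathbb R^p$ and $B\subset\mathbb R^q$, let
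$$g_{A,B}(u,v)=\max_{a\in A}\,(2a\cdot u-|a|^2)-\max_{b\in B}\,(2b\cdot v-|b|^2).$$

This is a difference-of-convex CPWL function whose pieces are products of two Voronoi cells. Its error is
$$Q-g_{A,B}=\operatorname{dist}(u,A)^2-\operatorname{dist}(v,B)^2. \tag{1}$$
For $p=q=1$ and $A=B=\frac1{2n}(\mathbb Z+\frac12)$, it is the function $g_n$ of [1].

### 2.2 Approximation error

Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$. Let $\vartheta_k$ be the infimum of the densities of periodic coverings of $\mathbb R^k$ by equal balls. Rogers [16] proved that $\vartheta_k=O(k\log(k+1))$. By Stirling's formula,
$$\sigma:=\frac{(2\pi e)^{d/2}}{\omega_p\,\omega_q\,p^{p/2}q^{q/2}}\le 4.4\sqrt{pq}.$$

**Theorem 1.** *CPWL functions achieve the bounds*
$$\limsup_{N\to\infty}\Big(\frac NV\Big)^{2/d}\varepsilon_\infty(N)\le\frac d{4\pi e}(\sigma\vartheta_p\vartheta_q)^{2/d},\qquad 
\limsup_{N\to\infty}\Big(\frac NV\Big)^{2/d}\varepsilon_1(N)\le c_{p,q}.$$
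*Here $(\sigma\vartheta_p\vartheta_q)^{2/d}=1+O(\log d/d)$. The numbers $c_{p,q}$ are bounded by an absolute constant and tend to $\frac{2\log2}{\pi e}$ as $p,q\to\infty$.*

*Proof.* Suppose $A\times B$ has $\delta$ points per unit volume. Suppose also that, for some constant $c$, the function $|Q-g_{A,B}-c|$ has maximum, or mean over a period, at most $E$. Scaling both sets by $h\to0$ multiplies the error by $h^2$ and leaves $(1+o(1))V\delta h^{-d}$ pieces in $\Omega$. The corresponding upper limit is therefore at most $E\delta^{2/d}$.

For the maximum error, take nearly optimal coverings with radii $\sqrt p$ and $\sqrt q$. Then (1) lies in $[-q,p]$, so $E=d/2$. The density $\delta$ is arbitrarily close to $\sigma\vartheta_p\vartheta_q(2\pi e)^{-d/2}$.

For the average error we use random points, as in [8]. Let $A$ consist of independent uniform points in a large cubic torus, with density $(\omega_pp^{p/2})^{-1}$. Choose $B$ independently in the same way.

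As the torus grows, $\mathbb P(\operatorname{dist}(u,A)^2>pt)$ tends to $\exp(-t^{p/2})$. It is at most $\exp(-c_pt^{p/2})$ for some $c_p>0$ independent of the torus. Take $c=p-q$, and let $\mathcal E_1,\mathcal E_2$ be independent standard exponential variables. Averaging over $A$ and $B$ gives the bound
$$c_{p,q}=\frac{\sigma^{2/d}}{2\pi e}\;\mathbb E\,\big|p(\mathcal E_1^{2/p}-1)-q(\mathcal E_2^{2/q}-1)\big| .$$
For $k\ge1$ we have $2\log t\le k(t^{2/k}-1)\le t^2-1$, and the middle term tends to $2\log t$. The claims follow by dominated convergence, since $\mathbb E|\log(\mathcal E_1/\mathcal E_2)|=2\log2$. ∎

**Remark 1.** The gain starts at two terms. For $f_2$ and a given maximum error, products of regular hexagons need asymptotically $16/27$ as many pieces as products of squares.

## 3 Lower bounds for convex pieces

This section bounds the volume of one piece, with no symmetry assumption, and then sums over the pieces.

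### 3.1 A volume inequality

Let $\mu$ be a compactly supported probability measure with mean $m_\mu$ and covariance $\Sigma$. We write $\mu(f)=\int f\,d\mu$ and $\operatorname{Var}_\mu(u)=\mu(|u-\mu(u)|^2)$. Let $\tau(\mu)$ be the sum of the positive eigenvalues of $\Sigma^{1/2}J\Sigma^{1/2}$. It is a continuous function of $\Sigma$.

Choose an orthonormal basis $(o_i)$ of the range of $\Sigma$ consisting of eigenvectors of this matrix, with eigenvalues $\kappa_i$. Put $e_i=\Sigma^{1/2}o_i$. Then, $\mu$-almost everywhere,
$$z=m_\mu+\sum_i\eta_i(z)e_i,\qquad \langle e_i,e_j\rangle=\kappa_i\delta_{ij}, \tag{2}$$
where the $\eta_i$ are affine, centered and orthonormal in $L^2(\mu)$. At most $p$ of the $\kappa_i$ are positive, and $\tau(\mu)=\sum_i\kappa_i^+$.

**Lemma 1.** *(i) If a quadratic form $S$ satisfies $S\ge0$ and $S\ge Q$ on the range of $\Sigma$, then $\tau(\mu)\le\int S(z-m_\mu)\,d\mu$.*

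*(ii) For every $\delta>0$ there is a frame with $\operatorname{Var}_\mu(u)\le\tau(\mu)+\delta$. If $\Sigma$ is invertible, there is one with $\operatorname{Var}_\mu(u)=\tau(\mu)$.*

*Proof.* The integral in (i) equals $\sum_iS(e_i)\ge\sum_i\kappa_i^+$. If $\Sigma$ is invertible, the basis $e_i/\sqrt{|\kappa_i|}$ gives the frame in (ii). Otherwise, apply this construction to $\Sigma+tI$ with $t>0$ small. ∎

For a finite measure $\lambda$, let $D(\mu\|\lambda)=\int\log\frac{d\mu}{d\lambda}\,d\mu$. We use Gibbs' inequality
$$D(\mu\|\lambda)+\mu(\psi)\ge-\log\int e^{-\psi}\,d\lambda . \tag{3}$$
The next lemma bounds the entropy cost of concentrating a measure in the positive directions of $Q$.

**Lemma 2.** *Let $\lambda\neq0$ be a finite measure with compact support, and let $G$ be bounded and measurable. For $\alpha\ge0$, let $\varphi(\alpha)$ be the infimum of*
$$\Phi_\alpha(\mu)=D(\mu\|\lambda)+\mu(G)-\tfrac12Q(m_\mu)+\tfrac\alpha2\tau(\mu)$$
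*over probability measures $\mu\ll\lambda$. Then $\varphi(\alpha)\le\varphi(0)+\frac p2\log(1+\alpha)$.*

*Proof.* Densities of bounded entropy are uniformly integrable. The entropy is weakly lower semicontinuous in $L^1(\lambda)$, and the other terms are bounded and weakly continuous. Hence $\Phi_\alpha$ has a minimizer $\mu$.

Use (2) for this $\mu$, and fix $j$ with $\kappa_j>0$. For small $s$, the probability measures $\mu_{\pm}=(1\pm s\eta_j)\mu$ have the same support as $\mu$ and have means $m_\mu\pm se_j$. Averaging over the two signs:

- the entropy increases by $s^2/2+O(s^4)$;
- the integral of $G$ is unchanged;
- the value of $Q$ at the mean increases by $s^2\kappa_j$;
- the variance of $\eta_i$ becomes $1-s^2\delta_{ij}$.

Apply Lemma 1(i) to $\mu_\pm$ with $S(\sum c_ie_i)=\sum\kappa_i^+c_i^2$. It shows that the average of $\tau(\mu_\pm)$ is at most $\tau(\mu)-s^2\kappa_j$. Minimality now gives
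$$0\le\tfrac{s^2}2\big(1-(1+\alpha)\kappa_j\big)+O(s^4).$$
Thus $\kappa_j\le1/(1+\alpha)$, and $\tau(\mu)\le p/(1+\alpha)$.

For $\alpha'>\alpha$, testing $\Phi_{\alpha'}$ with $\mu$ gives
$$\varphi(\alpha')\le\varphi(\alpha)+\frac{p(\alpha'-\alpha)}{2(1+\alpha)}.$$
Summing over finer and finer subdivisions proves the lemma. ∎

**Theorem 2.** *Let $K$ be a convex body. Let $F_+\ge Q$ and $F_-\ge-Q$ be finite convex functions on its interior. Then*
$$\frac1{\operatorname{vol}K}\int_K(F_++F_-)\;\ge\;\frac d{2\pi e}(\operatorname{vol}K)^{2/d}.$$

*Proof.* Since $F_++F_-\ge0$, we may exhaust $K$ from inside and assume that $F_\pm$ are continuous on $K$. Apply Lemma 2 with $\lambda$ the Lebesgue measure on $K$ and $G=F_+-\frac12Q$.

For every $\mu\ll\lambda$, Jensen's inequality gives $\mu(F_+)\ge Q(m_\mu)$. Also $\mu(Q)-Q(m_\mu)=\operatorname{Var}_\mu(u)-\operatorname{Var}_\mu(v)$. Use the frame of Lemma 1(ii), and then (3). For $\alpha>1$,
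$$\Phi_\alpha(\mu)\ge D(\mu\|\lambda)+\tfrac{\alpha-1}2\operatorname{Var}_\mu(u)+\tfrac12\operatorname{Var}_\mu(v)\ge\tfrac p2\log(\alpha-1)-\tfrac d2\log2\pi .$$
Letting $\alpha\to\infty$ in Lemma 2 yields $\varphi(0)\ge-\frac d2\log2\pi$. For the uniform probability measure $\mu$ on $K$, this implies
$$\log\operatorname{vol}K\le\tfrac d2\log2\pi+\mu(F_+)-\tfrac12\mu(Q)-\tfrac12Q(m_\mu).$$
Add the same inequality for $-Q$ and $F_-$:
$$2\log\operatorname{vol}K\le d\log2\pi+\mu(F_++F_-).$$
Finally, apply this to the body $cK$ and the functions $c^2F_\pm(z/c)$, with $c^2=2\pi e(\operatorname{vol}K)^{-2/d}$. The result is $d\le c^2\mu(F_++F_-)$. ∎

### 3.2 Maximum and average error

We use the following consequence of [12, Theorem 2.5]. If a random vector $Z$ has finite second moments, there is a convex function $F_+:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with $F_+\ge Q$ and
$$\mathbb EF_+(Z)=\max\{\mathbb EQ(X):\ \mathbb E[Z\mid X]=X\}. \tag{4}$$
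The maximum is over all couplings $(X,Z)$.

**Lemma 3.** *Let $K$ be a convex body, $\ell$ an affine function, and $\bar\varepsilon$ the average of $|Q-\ell|$ on $K$. Then*
$$\bar\varepsilon\ge\frac{d(1-4^{-1/d})}{4\pi e}(\operatorname{vol}K)^{2/d}.$$

*Proof.* First let $K'\subset K$ be a convex body with centroid $x$. Write $Q(x)+c$ for the mean of $Q$ on $K'$. Shrink $K'$ about $x$ by the factor $2^{-1/d}$, obtaining a body $K''$ of half the volume. The means of $Q-\ell$ on $K'$ and $K''$ differ by $(1-4^{-1/d})c$. Hence
$$(1-4^{-1/d})\,|c|\operatorname{vol}K'=\Big|\int_{K'\setminus K''}(Q-\ell)-\int_{K''}(Q-\ell)\Big|\le\int_{K'}|Q-\ell| . \tag{5}$$

Let $\mu$ be uniform on $K$, and let $Z\sim\mu$. Conditioning on a fine finite partition of the values of $X$ shows that (4) is a limit of sums $\sum_{i=1}^kw_iQ(x_i)$, where
$$\phi_i\ge0,\qquad\sum_i\phi_i=1,\qquad w_i=\mu(\phi_i),\qquad w_ix_i=\mu(\phi_iz).$$
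For fixed $k$, this sum has a maximum over the functions $\phi_i$, by weak-* compactness. At a maximizer, discard the parts with $w_i=0$ and merge parts with equal $x_i$.

The derivative of the sum with respect to $\phi_i$ is the affine function $2\langle x_i,z\rangle-Q(x_i)$. These functions are distinct. By first-order optimality, $\phi_i$ is almost everywhere the indicator of the convex subset of $K$ on which the $i$-th function is largest.

Summing (5) over these subsets, and using (4), gives
$$\mu(F_+)-\mu(Q)\le\bar\varepsilon/(1-4^{-1/d}).$$
In particular, $F_+$ is finite in the interior of $K$. The same argument for $-Q$ bounds $\mu(F_-)+\mu(Q)$. Add the two bounds and apply Theorem 2. ∎

**Theorem 3.** *For every $N\ge1$,*
$$\varepsilon_\infty(N)\ge\frac d{4\pi e}\Big(\frac VN\Big)^{2/d},\qquad 
\varepsilon_1(N)\ge\frac{d(1-4^{-1/d})}{4\pi e}\Big(\frac VN\Big)^{2/d}\ge\frac1{4\pi e}\Big(\frac VN\Big)^{2/d}.$$

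*Proof.* Some piece has volume at least $V/N$. If $|Q-\ell|\le\varepsilon$ on it, apply Theorem 2 with $F_\pm=\varepsilon\pm\ell$.

For the average error, apply Lemma 3 to every piece $K_i$ and use $\sum_i(\operatorname{vol}K_i)^{1+2/d}\ge V(V/N)^{2/d}$. The factor $d(1-4^{-1/d})$ equals $1$ at $d=2$ and increases to $2\log2$. ∎

**Remark 2.** A classical argument gives about half of the first constant. If $|Q-\ell|\le\varepsilon$ on $K$, then $|\langle z,z'\rangle|\le4\varepsilon$ on $(K-K)/2$. The Blaschke–Santaló inequality then gives $\operatorname{vol}K\le\omega_d(4\varepsilon)^{d/2}$. This misses the true number of pieces by $2^{d/2}$, up to polynomial factors.

## 4 The largest symmetric piece

We now find the exact counterpart of the square. Fix $a,b>0$. Call a convex body $C=-C$ *admissible* if $-b\le Q\le a$ on $C$.

### 4.1 Structure of a maximizer

The John ellipsoid of an admissible body is axis-aligned in some frame, with semi-axes at most $\sqrt{\max(a,b)}$. Admissible bodies are therefore uniformly bounded after a change of frame. By Blaschke's selection theorem, one of them has maximum volume.

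Fix any maximizer $C$, and let $\|\cdot\|$ be the norm with unit ball $C$. Define
$$M=\Big\{x:\ \max_{z\in C}\langle x,z\rangle^2\le aQ(x)\Big\},$$
$$F_+(z)=\max_{x\in M}\big(2\langle x,z\rangle-Q(x)\big)=Q(z)-\min_{x\in M}Q(z-x). \tag{6}$$
The set $M$ is a closed symmetric cone on which $Q(x)\ge c|x|^2$ for some $c>0$. So $F_+$ is finite, convex, even and homogeneous of degree two.

Every maximizer $x$ in (6) gives a subgradient $2Jx$ of $F_+$. It also satisfies $Q(x)=F_+(z)$, because $M$ is a cone. The maximizer is thus unique for almost every $z$, and we denote it by $P(z)$. Define $F_-$ in the same way from $-Q$ and $b$.

**Lemma 4.** *In every frame, the $u$-projection of $M$ is all of $\mathbb R^p$. Moreover, $F_\pm\ge\pm Q$ and $\|z\|^2=\max(F_+/a,\,F_-/b)$. The set where $F_+/a=F_-/b$ is null.*

*Proof.* Let $\beta\in\mathbb R^p$ be a unit vector. On $C$ we have $\beta\cdot u\le\sqrt{|v|^2+a}$. By the minimax theorem, there is $(\gamma,\gamma_0)$ in the unit ball of $\mathbb R^{q+1}$ such that $\beta\cdot u-\gamma\cdot v\le\gamma_0\sqrt a$ on $C$. Hence $(\beta,\gamma)\in M$, which proves the first claim.

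Choosing $x$ in (6) with the same $u$-part as $z$ gives $F_+\ge Q$. On $C$ we have $F_+\le\max_{t\ge0}(2\sqrt{at}-t)=a$. The same holds for $F_-$, with $-Q$ and $b$. Thus $\{F_+\le a,\ F_-\le b\}$ is a symmetric convex set containing $C$ on which $-b\le Q\le a$. By maximality, it equals $C$.

At a tie $z\ne0$, the function $\|\cdot\|^2$ has subgradients $2Jx/a$ and $-2Jx'/b$ with $Q(x)>0>Q(x')$. They differ, and a convex function is differentiable almost everywhere. ∎

Let $R_+=\{F_+/a>F_-/b\}$, and let $R_-$ be defined by the reverse inequality. These are open symmetric cones. We assume that $R_+\ne\varnothing$ while estimating $\operatorname{vol}(C\cap R_+)$.

Let $\theta$ be the largest volume of a section of $C$ by a negative definite $q$-dimensional subspace, measured in the metric $-Q$. The maximum exists because this volume tends to zero as the subspace degenerates. Clearly $\theta\le\omega_qb^{q/2}$.

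Fix $r_0>0$. Let $\Lambda$ be the finite measure with density $\theta^{-1}\|z\|^{-q}$ on $R_+\cap r_0C$. Let $Z$ have law proportional to $\Lambda$, and put $X=P(Z)$.

**Lemma 5.** $\mathbb E[Z\mid X]=X$.

*Proof.* Fix a frame. Let $\psi:M\to\mathbb R^q$ be continuous, odd and positively homogeneous of degree one. Define $F_s$ by (6), with $M$ replaced by $\{x+s(0,\psi(x)):x\in M\}$.

This cone still projects onto $\mathbb R^p$, so $F_s\ge Q$. For small $s$ we have $|F_s-F_+|\le c|s||z|^2$, and the body $\{F_s\le a,\ F_-\le b\}$ is admissible. Its volume is a constant multiple of $\int e^{-\max(F_s/a,\,F_-/b)}dz$, and is largest at $s=0$.

Wherever the maximizer in (6) is unique,
$$\partial_sF_s(z)\big|_{s=0}=-2\,\psi(P(z))\cdot v(z-P(z)).$$
Ties are null, so dominated convergence gives
$$\int_{R_+}\psi(P(z))\cdot v(z-P(z))\,e^{-\|z\|^2}dz=0 .$$
For even $\psi$ this identity holds by symmetry, so oddness can be dropped.

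Put $\Theta=Z/\|Z\|$. In polar coordinates, the identity says that the $v$-part of $\mathbb E[\Theta\mid P(\Theta)]-P(\Theta)$ vanishes. The $v$-coordinates of finitely many frames span the dual space, so the whole vector vanishes. Finally, $\|Z\|$ is independent of $\Theta$ and is determined by $Q(X)=a\|Z\|^2$. ∎

**Lemma 6.** *Let $\lambda$ be the image of $\Lambda$ under $P$. For $\lambda$-almost every $x$, we have $Q(x'-x)\ge0$ for all $x'\in M$. In every frame, the $u$-marginal of $\lambda$ has a density bounded by $1$.*

*Proof.* Fix a frame, and let $\xi(z)=\frac12\nabla_uF_+(z)$ be the $u$-part of $P(z)$. By Alexandrov's theorem [17, Theorem 13.51], at almost every point $F_+$ has a second-order expansion and its gradient is differentiable. Put $H=\frac12\nabla^2_{uu}F_+$.

For almost every $x$, the conditional law $\nu$ of $Z$ given $X=x$ has barycenter $x$. It is carried by such points of differentiability, with $P(z)=x$ and $\|z\|=r:=\sqrt{Q(x)/a}$. Let $x+W$ be the affine hull of its support.

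*Step 1: consequences of the barycenter property.* For $x'\in M$, the affine function
$$\Delta_{x'}(z)=Q(z-x')-Q(z-x)=Q(x'-x)-2\langle x'-x,z-x\rangle$$
is nonnegative on the support of $\nu$, by (6). The barycenter lies in the relative interior of the convex hull of this support. Therefore
$$Q(x'-x)\ge0,\qquad|\langle x'-x,n\rangle|\le c_n\,Q(x'-x)\quad(n\in W), \tag{7}$$
with $c_n$ independent of $x'$. In particular, no other point of $M$ has the same $u$-part as $x$. Conditioning on $X$ is thus the same as conditioning on $\xi(Z)$.

For $w\in\mathbb R^p$ and a sequence $s\downarrow0$, choose $x_s\in M$ with $u(x_s)=u(x)+sw$. Then
$$0\le Q(x_s-x)\le s^2|w|^2. \tag{8}$$
If $(w,0)\in W$, then (7) and (8) give $s|w|^2=O(s^2)$. So the $v$-projection is injective on $W$.

*Step 2: $H$ is invertible.* For $y\in\mathbb R^p$, using $x_s$ in (6) gives
$$F_+(z+s(y,0))\ge F_+(z)-\Delta_{x_s}(z)+2s\,(\xi(z)+sw)\cdot y .$$
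The left side equals $F_+(z)+2s\,\xi(z)\cdot y+s^2y\cdot Hy+o(s^2)$. Hence $\liminf s^{-2}\Delta_{x_s}(z)\ge2w\cdot y-y\cdot Hy$. By Fatou's lemma,
$$\int\sup_y\,(2w\cdot y-y\cdot Hy)\,d\nu\le\liminf s^{-2}Q(x_s-x)\le|w|^2. \tag{9}$$
Taking $w$ in a basis shows that $H$ is positive definite almost surely. The integrand in (9) is then $w\cdot H^{-1}w$.

*Step 3: change of variables.* The map $z\mapsto(\xi(z),v(z))$ is injective on the points where $H$ is positive definite. Indeed, two points with the same image would make $F_+$ affine on the segment between them. By the area formula [18, Lemma 5.5.3], the image of $\Lambda$ has a density $k(\xi,v)$, equal to $(\theta\|z\|^q\det H)^{-1}$ at the image of $z$.

The $v$-marginal of $\nu$ therefore has a density. With Step 1, this shows that $W=\{(L^{\mathsf T}y,y):y\in\mathbb R^q\}$ for some matrix $L$. Now (7) and (8) imply $(x_s-x)/s\to(w,Lw)$, so (9) gives
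$$\int H^{-1}d\nu\preceq I-L^{\mathsf T}L .$$
Hence $W$ is negative definite, and $j:=\det(I-L^{\mathsf T}L)$ lies in $(0,1]$. The reciprocal of the determinant is convex on positive definite matrices, so $\int\det H\,d\nu\ge1/j$.

*Step 4: the marginal.* Parallel sections of a symmetric convex body are no larger than the central one. So $(x+W)\cap rC$ has volume at most $\theta r^q$ in the metric $-Q$. Its $v$-projection has volume at most $\theta r^q/\sqrt j$. Writing $k_1(\xi)=\int k(\xi,v)\,dv$, we obtain
$$\frac{\theta r^q}{\sqrt j}\ge\operatorname{vol}\{v:k(\xi,v)>0\}=k_1(\xi)\int\frac{d\nu}k\ge k_1(\xi)\frac{\theta r^q}j .$$
Thus $k_1\le\sqrt j\le1$. ∎

### 4.2 The isodiametric inequality

**Theorem 4.** *Let $C=-C$ be a convex body on which $-b\le Q\le a$. Then*
$$\operatorname{vol}C\le\omega_p\,\omega_q\,a^{p/2}b^{q/2}.$$
*Equality holds if and only if $C=\{|u|^2\le a,\ |v|^2\le b\}$ in some frame.*

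*Proof.* The product of balls is admissible and has the stated volume. Let $C$ be any maximizer. Apply Lemma 2 with $G=Q/2$ and the measure $\lambda$ of Lemma 6.

For $\mu\ll\lambda$, the first part of Lemma 6 gives
$$\mu(Q)-Q(m_\mu)=\tfrac12\iint Q(x-x')\,d\mu\,d\mu\ge0 .$$
The second part and (3) give, in every frame,
$$D(\mu\|\lambda)+\tfrac\alpha2\operatorname{Var}_\mu(u)\ge\tfrac p2\log\tfrac\alpha{2\pi}.$$
By Lemma 1(ii), $\varphi(\alpha)\ge\frac p2\log\frac\alpha{2\pi}$. Letting $\alpha\to\infty$ in Lemma 2 gives $\varphi(0)\ge-\frac p2\log2\pi$.

Test $\Phi_0$ with the probability measure proportional to $e^{-Q/2}\lambda$, which has mean zero. This yields $\int e^{-Q/2}d\lambda\le(2\pi)^{p/2}$. Let $r_0\to\infty$ and use polar coordinates:
$$(2\pi)^{p/2}\ge\frac{d\operatorname{vol}(C\cap R_+)}\theta\int_0^\infty r^{p-1}e^{-ar^2/2}dr=\frac{d\operatorname{vol}(C\cap R_+)}{\theta\,p\,\omega_p}\Big(\frac{2\pi}a\Big)^{p/2}.$$
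Therefore
$$\operatorname{vol}(C\cap R_+)\le\tfrac pd\,\omega_pa^{p/2}\theta\le\tfrac pd\,\omega_p\omega_qa^{p/2}b^{q/2}.$$
This is also true when $R_+$ is empty. The same argument for $-Q$ bounds $\operatorname{vol}(C\cap R_-)$, with $q/d$ in place of $p/d$. Adding the two bounds proves the inequality.

Since $C$ is a maximizer, equality holds throughout, so $\theta=\omega_qb^{q/2}$. In some frame, $C$ then contains the ball $\{u=0,\ |v|^2\le b\}$. Each point $(0,v_0)$ with $|v_0|^2=b$ minimizes $Q$ on $C$. The first-order condition gives $v_0\cdot v\le b$ on $C$, and hence $|v|^2\le b$ on $C$.

Every section at fixed $v$ is no larger than the central one, which lies in $\{|u|^2\le a\}$. Equality of volumes forces the central section to be that whole ball. The same first-order argument then gives $|u|^2\le a$ on $C$. So $C$ is the product of balls. ∎

**Corollary 1.** *(i) If $K$ is any convex body with $-4b\le Q(z-z')\le4a$ for all $z,z'\in K$, then $\operatorname{vol}K\le\omega_p\omega_qa^{p/2}b^{q/2}$.*

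*(ii) Among centrally symmetric convex bodies on which $Q$ is within $\varepsilon$ of an affine function, the largest volume is $\sigma^{-1}(4\pi e\varepsilon/d)^{d/2}$. The maximizers are the translates of $\{|u|^2\le2\varepsilon p/d,\ |v|^2\le2\varepsilon q/d\}$, in any frame.*

*Proof.* For (i), apply Theorem 4 to $(K-K)/2$ and use the Brunn–Minkowski inequality.

For (ii), translate the center to the origin, which changes $Q$ by an affine function. Averaging the errors at $z$ and $-z$ gives $|Q-c|\le\varepsilon$ for a constant $c$. Apply Theorem 4 with $a=\varepsilon+c$ and $b=\varepsilon-c$, and maximize over $c$. ∎

**Remark 3.** For $f_T$, the optimal symmetric piece is $\{|x+y|\le2\sqrt\varepsilon,\ |x-y|\le2\sqrt\varepsilon\}$. At $T=1$ this is the square of [1]. By Theorem 2, a piece without symmetry can be larger by at most the factor $\sigma\le4.4\sqrt{pq}$.

## 5 MILP formulation of a sum of bilinear terms

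### 5.1 Formulation size

Consider a MILP in the variables $(z,\zeta)\in\Omega\times\mathbb R$, some binary variables, and any number of further continuous variables. Call it an *$\varepsilon$-formulation* if every $z\in\Omega$ extends to a feasible point and all feasible points satisfy $|\zeta-Q(z)|\le\varepsilon$. This covers CPWL graphs and also relaxations, such as piecewise McCormick envelopes.

**Theorem 5.** *Every $\varepsilon$-formulation has at least*
$$k_0=\frac d2\log_2\frac d{4\pi e\,\varepsilon}+\log_2V$$
*binary variables. For all sufficiently small $\varepsilon$, there is one with at most $k_0+\log_2(\sigma\vartheta_p\vartheta_q)+2=k_0+O(\log d)$.*

*Proof.* Suppose there are $k$ binary variables. Each assignment defines a convex set of pairs $(z,\zeta)$. One of these sets projects onto a body $K$ with $\operatorname{vol}K\ge2^{-k}V$.

The lower boundary $\underline\zeta$ of this set is convex, and its upper boundary $\overline\zeta$ is concave. The functions $F_+=\varepsilon+\underline\zeta$ and $F_-=\varepsilon-\overline\zeta$ satisfy the hypotheses of Theorem 2, and $F_++F_-\le2\varepsilon$. This gives $k\ge k_0$.

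Conversely, for small $\varepsilon$, Theorem 1 gives a CPWL function with $N\le2\sigma\vartheta_p\vartheta_q2^{k_0}$ polyhedral pieces. Its graph has a formulation with $\lceil\log_2N\rceil$ binary variables [19]. ∎

### 5.2 Comparison with term-by-term approximation

**Theorem 6.** *Approximate $f_T$ on $[0,1]^{2T}$ by $\sum_tg_n(x_t,y_t)$, which has $N=(2n(n+1))^T$ pieces. For all $n$ and $T$, its maximum error is at most $\frac{\pi e}2(1+\frac1n)\,\varepsilon_\infty(N)$.*

*If $n\to\infty$ and then $T\to\infty$, the ratio of its maximum error to $\varepsilon_\infty(N)$ tends to $\pi e/2$. The ratio of its average error to $\varepsilon_1(N)$ is of order $\sqrt T$.*

*Proof.* Here $(V/N)^{2/d}=1/(4n(n+1))$, and the maximum error is $T/(16n^2)$. Theorems 1 and 3 give both statements about the maximum error.

At a uniform point, the errors of the $T$ terms are independent. By (1), each has the law of $(U^2-U'^2)/(4n^2)$, with $U,U'$ independent and uniform on $[-\frac12,\frac12]$. The half-squares on the boundary give the same law, by central symmetry.

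The variable $U^2-U'^2$ has mean $0$ and variance $1/90$. By the central limit theorem, the average error is asymptotic to $\sqrt{T/(45\pi)}/(4n^2)$. Apply Theorems 1 and 3 again. ∎

**Table 1.** Errors for $f_T$, multiplied by $N^{1/T}$, to leading order as $N\to\infty$ and then $T\to\infty$. The two entries of the middle row use different sets $A,B$.

| Approximation | Maximum error | Average error |
|---|---|---|
| Term by term, "Square" | $T/8$ | $\sqrt{T/(180\pi)}$ |
| Joint, $g_{A,B}$ | $T/(4\pi e)$ | $\log2/(\pi e)$ |
| Lower bound for all convex pieces | $T/(4\pi e)$ | $\log2/(4\pi e)$ |

Compared with a logarithmic encoding of the Square pieces, the best MILP therefore saves $\log_2(\pi e/2)\approx2.09$ binary variables per term in this limit.

### 5.3 Extension to arbitrary bounds and to SCBP

Consider a quadratic function whose quadratic part is $z^{\mathsf T}\mathbf Az$, with $\mathbf A$ nonsingular and indefinite. After a linear change of variables, Theorems 1, 3 and 5 apply with $V=|\det\mathbf A|^{1/2}\operatorname{vol}\Omega$. For $\sum_tw_tX_tY_t$ on a box with side lengths $\Delta X_t$ and $\Delta Y_t$, this gives
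$$\varepsilon_\infty(N)\ge\frac T{4\pi e}\Big(\frac1N\prod_{t=1}^T|w_t|\,\Delta X_t\,\Delta Y_t\Big)^{1/T}.$$

In an SCBP with a linear state function of slope $\eta$, the variables $X_t$ and $Y_t$ can be eliminated in favor of the $T$ states. The resulting matrix is tridiagonal, with $\mathbf A_{tt}=-\eta w_t$ and $\mathbf A_{t-1,t}=\eta w_t/2$. If it is nonsingular and indefinite, and the state polytope has interior points, the same theorems apply with $d=T$.

## 6 Conclusion

The higher-dimensional counterpart of the square is a product of two balls, one for each sign of the quadratic form. It is the largest symmetric piece in every signature. Products of Voronoi cells come close enough to it to give the optimal maximum-error constant in high dimension. Term-by-term approximation stays within a constant factor of the optimal maximum error, while its loss in average error grows without bound.

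Three points are not settled here. We have not removed the symmetry assumption from Corollary 1(ii). The limiting constants for the average error differ by a factor of four. Finally, the upper bounds are asymptotic counts of pieces and binary variables, and we make no claim about solve times. The hexagonal pairing of Remark 1 would be a natural first case for a computational study.
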